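# Lipschitz and Polynomial Approximation of Non-Lipschitz Pseudomonotone Operators in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive Tseng method of Mewomo, Ogwo and Alakoya treats non-Lipschitz pseudomonotone operators through the principle that uniform continuity is almost Lipschitz continuity. We study how far this principle can be strengthened in finite dimension. We prove that every continuous pseudomonotone operator on a compact convex subset of $\mathbb R^d$ is a uniform limit of polynomial, strongly pseudomonotone operators. On all of $\mathbb R^d$, such an operator is a locally uniform limit of smooth, globally Lipschitz, pseudomonotone operators. The main step smooths a class of intrinsic Lipschitz graphs of codimension $d$ in the Heisenberg group $\mathbb H^d$ with the optimal constant. Planar examples show that convolution does not give these approximations and that pseudomonotonicity cannot be weakened to quasimonotonicity. We obtain no estimate for the Lipschitz constants of the approximating operators.

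**Keywords** Variational inequalities · Pseudomonotone operator · Uniform continuity · Lipschitz approximation · Intrinsic Lipschitz graph

**Mathematics Subject Classification (2020)** 47H05 · 49J40 · 41A29 · 53C17

## 1 Introduction

Given a nonempty closed convex set $\mathcal C\subset\mathbb R^d$ and an operator $A:\mathcal C\to\mathbb R^d$, the *variational inequality problem* (VIP) asks for $x\in\mathcal C$ with
$$\langle Ax,y-x\rangle\ge0\quad\forall y\in\mathcal C.\tag{1.1}$$

**Definition 1.1** The operator $A$ is

(i) *strongly pseudomonotone* if, for some $\mu>0$, $\langle Ay,x-y\rangle\ge0\Rightarrow\langle Ax,x-y\rangle\ge\mu|x-y|^2$;

(ii) *pseudomonotone* if $\langle Ay,x-y\rangle\ge0\Rightarrow\langle Ax,x-y\rangle\ge0$;

(iii) *quasimonotone* if $\langle Ay,x-y\rangle>0\Rightarrow\langle Ax,x-y\rangle\ge0$.

Each implication is required for all $x,y\in\mathcal C$.

Methods without linesearch, such as the constant-step method of Tseng [12], are usually analyzed for Lipschitz operators. Mewomo, Ogwo and Alakoya [9] proposed an inertial self-adaptive version for pseudomonotone operators that are only uniformly continuous. Their link to the Lipschitz theory is Vanderbei's theorem [13]: for every $\epsilon>0$ there is $M$ such that
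$$|Ax-Ay|\le M|x-y|+\epsilon.\tag{1.2}$$
This inequality ignores pseudomonotonicity. It leaves open whether the operators of [9] are close to operators that are both Lipschitz and pseudomonotone.

For monotone operators, convolution answers the corresponding question. Averages of pseudomonotone operators, however, need not be pseudomonotone. The differential criterion for pseudomonotonicity [3] is nonlinear, and convolution at scale $r$ produces a commutator of the type studied in [2]. Its size is $O(r^{2\nu-1})$ for a nonvanishing $\nu$-Hölder operator, and it need not tend to zero when $\nu\le1/2$.

Kannai [7] and Mas-Colell [8] approximated convex preferences by smooth ones. This corresponds to operators normal to a family of nested convex sets, a structure that general pseudomonotone operators lack. The other closely related results concern intrinsic Lipschitz graphs in Heisenberg groups. Citti, Manfredini, Pinamonti and Serra Cassano [1] smoothed such graphs in codimension one without increasing the bound on the intrinsic gradient. Vittone [14] treated higher codimension, with a loss in the constant. Our problem leads to codimension $d$ in $\mathbb H^d$, and pseudomonotonicity is encoded in the exact value of the constant.

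We prove the following. To our knowledge, (i) and (ii) are new in this generality.

(i) A continuous pseudomonotone operator on a compact convex set in $\mathbb R^d$ is a uniform limit of polynomial, strongly pseudomonotone operators. There is also a locally uniform version on $\mathbb R^d$ with smooth Lipschitz approximants (Theorem 4.6).

(ii) The graphs defined by (2.1) below can be smoothed with an arbitrarily small loss in the constant, in every dimension (Theorem 4.5).

(iii) In $\mathbb R^d$, every nondegenerate finite run of the self-adaptive Tseng iteration on a uniformly continuous pseudomonotone operator is a limit of runs on smooth Lipschitz pseudomonotone operators. Lower bounds obtained from such runs therefore pass to the smooth class (Corollary 5.1).

(iv) Statement (i) fails for quasimonotone operators, even smooth ones in the plane (Example 5.2).

Section 2 collects the tools. Section 3 presents the gluing construction, and Section 4 proves the approximation theorems. Section 5 contains the lower bounds and examples, and Section 6 concludes.

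## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B_r$ for the open ball of radius $r$ about $0$ in $\mathbb R^{d+1}$. Smooth means $C^\infty$. In a locally uniform limit on an open set, we only require each compact subset to lie in the domains of all sufficiently late terms.

**Lemma 2.1** [6] *If $\mathcal C$ is compact and $A$ is continuous, then (1.1) has a solution.*

**Lemma 2.2** [4] *Let $f$ be a continuous distributional solution of $f_t+(f^2/2)_z=\sigma$ on $\mathbb R^2$, with $\sigma$ constant. Then $\frac d{dt}f(t,z(t))=\sigma$ along every solution of $\dot z=f(t,z)$.*

Points of $\mathbb R^d\times\mathbb R$ are written $P=(u,z)$. A *slope field* is a continuous map $p$ from an open subset of $\mathbb R^{d+1}$ to $\mathbb R^d$. It determines the hyperplanes of *horizontal* vectors $\hat e=(e,\langle p,e\rangle)$ and the derivatives $X_e=\partial_e+\langle p,e\rangle\partial_z$, $e\in\mathbb R^d$. For a smooth slope field $q$, put
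$$S(q)=D_uq+q_zq^{T},\qquad\text{so that } S(q)e=X_eq.$$
For two points $P,P'$, let $\Delta$ denote increments from $P$ to $P'$, and put
$$h=h(P,P')=\Delta z-\langle p(P),\Delta u\rangle,\qquad \zeta=h-\tfrac12\langle\Delta p,\Delta u\rangle.$$

**Definition 2.3** Let $p$ be a slope field.

(i) $p$ is *$c$-approximable* if there are smooth $q_j\to p$ with $\|S(q_j)\|\le c+o(1)$, both locally uniformly.

(ii) $p$ is *$L$-tame* if $|\Delta p|\le L(|\Delta u|+|h|^{1/2})$ for all pairs of points.

(iii) For a symmetric positive definite matrix $\Theta$, let $Q_\Theta(a,b)=\langle\Theta a,a\rangle-\langle\Theta^{-1}b,b\rangle$. We write $p\in\mathcal R_\Theta$ if, for all pairs,
$$Q_\Theta(\Delta u,\Delta p)+4|\zeta|\ge0.\tag{2.1}$$

Let $c(\Theta)$ be the least $c$ such that every member of $\mathcal R_\Theta$, on any open set, is $c$-approximable.

Locally uniform limits of $c$-approximable fields are $c$-approximable. Inequality (2.1) implies
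$$|\Delta p|^2\le\|\Theta\|^2|\Delta u|^2+4\|\Theta\|\,|\zeta|.\tag{2.2}$$
Thus members of $\mathcal R_\Theta$ are tame, with $L=3$ when $\|\Theta\|\le1$.

The *frame* of $p$ at $P=(u,z)$ and scale $r$ is
$$F_{P,r}(\xi,s)=(u+r\xi,\ z+r\langle p(P),\xi\rangle+r^2s).$$
In this frame a slope field $q$ becomes $r^{-1}(q\circ F_{P,r}-p(P))$. For $q=p$ we denote the result by $p^{P,r}$. Frames preserve $S$, tameness constants and $\mathcal R_\Theta$. The $L$-tame fields vanishing at $0$ on a given ball form a compact family for locally uniform convergence.

Suppose that $p$ is locally $L$-tame, $Y$ is a compact subset of its domain and $r$ is small. If $P,P'\in Y$ and $F_{P,r}(\mathbb B_\beta)$ meets $F_{P',r}(\mathbb B_\beta)$, then $|\Delta p|\le C(L,\beta)r$. The transition between the two frames is therefore a volume-preserving affine map with bounded coefficients. Comparison of volumes gives the following covering property.

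**(Cov)** Let $0<s\le1$, and choose a maximal family $F_i=F_{P_i,r}$, $P_i\in Y$, with disjoint sets $F_i(\mathbb B_s)$. Then the sets $F_i(\mathbb B_{C_1s})$ cover $Y$, where $C_1=C_1(L)\ge1$. Each $F_i(\mathbb B_\beta)$ meets at most $C(L,d,s,\beta)$ of the sets $F_k(\mathbb B_\beta)$.

**Lemma 2.4** *Let $Y$ be a compact subset of an open set $U$.*

(i) *If $q$ is smooth on $U$, $|q|\le M$ and $\|S(q)\|\le K$, then the tameness inequality holds with $L=L(K)$ for pairs in $Y$ at distance less than some $r_0(K,M,Y,U)>0$.*

(ii) *Every locally $L$-tame field is $C(L,d)$-approximable.*

(iii) *Let $f,f'$ satisfy the hypotheses of (i), with $|f-f'|\le\delta$. If $\delta\le\delta_0(K,M,Y,U)$, there is a smooth path $f^t$, $0\le t\le1$, from $f'$ to $f$ near $Y$ with*
$$\|S(f^t)\|\le C(K,d),\qquad|\partial_tf^t|\le C(K,d)\delta.$$

*Proof* (i) Take two points on a vertical line at distance $g_0$, and let $\Delta q\neq0$ be the increment from the lower to the upper one. Follow the integral curves of $X_e$ through them, with $e=-\Delta q/|\Delta q|$. Their vertical gap $g$ stays positive by uniqueness, while $g'(0)=-|\Delta q|$ and $g''\le2K$. Evaluating at time $\sqrt{g_0}$ gives $|\Delta q|\le(1+K)\sqrt{g_0}$.

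For a general pair, first follow $X_e$, $e=\Delta u/|\Delta u|$, from $P$ to the vertical line through $P'$. This changes $q$ by at most $K|\Delta u|$ and ends within $|h|+K|\Delta u|^2$ of $P'$.

(ii) Fix $0\le\phi\in C_c^\infty(\mathbb B_1)$ equal to $1$ on $\mathbb B_{1/2}$. Integrating over a compact neighborhood of $Y$, define
$$p_r(P')=\frac{\int\phi(F_{P,r}^{-1}P')\,p(P)\,dP}{\int\phi(F_{P,r}^{-1}P')\,dP}.$$
This is smooth in $(P',r)$. In the frame $F_{P',r}$, tameness shows that only points of a fixed ball contribute, and that all points of a smaller fixed ball have weight $1$. Hence $p_r$ and its first derivatives are bounded in that frame. Scaling back gives $|\partial_rp_r|\le C$ and, for $q=p_r$,
$$|q-p|\le Cr,\qquad|q_z|\le C/r,\qquad\|D_uq+q_zp^T\|\le C.\tag{2.3}$$
These inequalities are convex in $q$ and imply $\|S(q)\|\le C+C^2$.

(iii) For very small $r<\delta$, the field $f$ itself satisfies (2.3) with $p=f$, if $C\ge K$. Also $f'_\delta$ satisfies (2.3) with $p=f$, $r=\delta$ and a larger $C$. Concatenate the paths
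$$f'\to f'_r\to f'_\delta\to f_\delta\to f_r\to f,$$
varying the scale in the second and fourth steps and using line segments in the others. Reparametrize so that the path is stationary near the junctions. □

We use two kinds of changes of variables.

The first is a diffeomorphism $\Psi=\mathrm{id}+W$, where $W=(w,\omega)$. Define a matrix $E$ and a vector $X\omega$ by $Ee=X_ew$ and $\langle X\omega,e\rangle=X_e\omega$. Where $I+E$ is invertible, $\Psi$ carries the hyperplanes of $q$ to those of the field $\tilde q=\Psi_*q$ given by
$$(I+E)^T(\tilde q\circ\Psi)=q+X\omega.$$
For smooth $q$, applying $X_e$ gives
$$(I+E)^T\,S(\tilde q)\,(I+E)=(1+\kappa)S(q)+D_0.\tag{2.4}$$
Here $\tilde q$ and $S(\tilde q)$ are evaluated at $\Psi(P)$, and
$$\kappa=\omega_z-\langle\tilde q,w_z\rangle,\qquad\langle D_0e,e'\rangle=D^2\omega[\hat e,\hat e']-\langle\tilde q,D^2w[\hat e,\hat e']\rangle.$$
The matrix $D_0$ is symmetric. The quantities $E,\kappa,D_0$ depend continuously on $(P,q(P))$ and involve no derivatives of $q$.

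The second kind acts on graphs $\{(u,z,v):v=p(u,z)\}$. For symmetric matrices $T,D$, let
$$\sigma_T(u,z,v)=(u+Tv,\ z+\tfrac12\langle Tv,v\rangle,\ v),$$
$$\tau_D(u,z,v)=(u,\ z+\tfrac12\langle Du,u\rangle,\ v+Du).$$
Both maps are linear in $(u,v)$, and both preserve $\zeta$ and the form $dz-\langle v,du\rangle$.

**Lemma 2.5** *Let $g$ be a composition of such maps, and let $p$ be a slope field on $U$. Suppose that the map $\pi$ sending $P$ to the $(u,z)$-part of $g(P,p(P))$ is injective. Then $g$ carries the graph of $p$ to the graph of a slope field $g_*p$ on the open set $\pi(U)$.*

*Suppose also that smooth fields $q_j$ converge locally uniformly to $p$, and that the linear action of $g$ carries the graph of each matrix $S(q_j)(P)$ to the graph of a matrix $S'_j(P)$. Then, over compact sets and for large $j$, $g$ carries the graph of $q_j$ to that of a smooth field $g_*q_j$. Moreover, $g_*q_j\to g_*p$ locally uniformly, and $S(g_*q_j)=S_j'$ at corresponding points.*

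*Proof* The first assertion follows from invariance of domain.

Let $\pi_j$ be the map associated with $q_j$. A vector in $\ker D\pi_j$ is horizontal because $g$ preserves the form, and it is then zero by the hypothesis on $S(q_j)$. So the Jacobian of $\pi_j$ has constant sign on connected sets. On relatively compact connected open subsets, $\pi_j\to\pi$ uniformly, and the injective map $\pi$ has degree $\pm1$. Hence, for large $j$, each point of a given compact part of the image has exactly one preimage under $\pi_j$. This gives the graph property and the convergence. The formula for $S$ holds because $g$ preserves horizontal tangent vectors. □

## 3 Proposed Construction

Interpolating between two close fields by Lemma 2.4(iii) leaves an error in $S$ that is bounded but not small. We confine this error to a shell on which a convex function with small gradient has a uniformly positive Hessian, and remove it by (2.4).

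**Lemma 3.1** *Let $Z\subset V\subset\mathbb R^n$, with $Z$ compact and $V$ open, and let $\eta>0$. There are $\chi\in C_c^\infty(V;[0,1])$ with $\chi=1$ on $Z$, and a smooth convex function $G$ on $\mathbb R^n$, such that*
$$|\nabla G|\le\eta\ \text{ everywhere},\qquad D^2G\succeq I\ \text{ on }\{0<\chi<1\}.$$

*Proof* Choose $n^2$ vectors, any $n$ of which are independent, and split them into bases $\mathcal E_1,\dots,\mathcal E_n$. There is $c_0>0$ with $\sum_ka_ka_k^T\succeq c_0I$ whenever $a_k\in\mathcal E_k$ for each $k$.

Put $Z_0=Z$ and $V_0=V$. Given $Z_{k-1}\subset V_{k-1}$, take a fine grid of hyperplanes with normals in $\mathcal E_k$, and a finite union $\Pi$ of its closed cells with $Z_{k-1}\subset\operatorname{int}\Pi$ and $\Pi\subset V_{k-1}$. The boundary of $\Pi$ lies in finitely many hyperplanes $\langle a,P\rangle=t$. For each $a\in\mathcal E_k$, choose a smooth convex $g_a:\mathbb R\to\mathbb R$ with $g_a''=1/c_0$ near these finitely many $t$ and $|a||g_a'|\le\eta/n^2$. Set
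$$Z_k=\{P\in\Pi:\operatorname{dist}(P,\partial\Pi)\ge s\},\qquad V_k=\{P:\operatorname{dist}(P,\Pi)<s\}.$$
For small $s$ we have $Z_{k-1}\subset Z_k\subset V_k\subset V_{k-1}$, and each $P\in V_k\setminus Z_k$ satisfies $g_a''(\langle a,P\rangle)=1/c_0$ for some $a\in\mathcal E_k$.

Take $G=\sum_ag_a(\langle a,\cdot\rangle)$, and take $\chi$ supported in $V_n$ and equal to $1$ on $Z_n$. The set $\{0<\chi<1\}$ lies in every $V_k\setminus Z_k$, so $D^2G\succeq I$ there. □

**Lemma 3.2** *For $\ell,\epsilon\in(0,1/2]$ and $M>0$, there is $\delta>0$ with the following property. Let $c\in[0,2]$ and let $Y\subset\overline{\mathbb B}_1$ be compact. Let $q'$ be smooth on $\mathbb B_7$ and $q$ smooth on the $\ell$-neighborhood of $Y$, with*
$$|q'|\le M,\qquad\|S(q)\|,\|S(q')\|\le c,\qquad|q-q'|\le\delta.$$
*Then there is a smooth $\tilde q$ near $\overline{\mathbb B}_1$ with $\tilde q=q$ on $Y$, $|\tilde q-q'|\le\epsilon$ and $\|S(\tilde q)\|\le c+\epsilon$.*

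*Proof* Suppose that $c_j,Y_j,q_j,q_j'$ are counterexamples with $\delta_j\to0$. Pass to a subsequence with $c_j\to c$ and $Y_j$ convergent in the Hausdorff metric. By Lemma 2.4(i), we may also assume $q_j'\to p$ locally uniformly. There are then a fixed compact $Y$ and an open $U$ with $Y_j\subset Y\subset U\Subset\mathbb B_2$ for large $j$, and $q_j\to p$ on $U$.

*Step 1: making the constraint one-sided.* Put $\gamma=c+\epsilon/2$ and $g=\sigma_{-I/(2\gamma)}\tau_{\gamma I}$, a version of Minty's change of variables [10]. Its linear action is
$$(a,b)\mapsto(a',b')=\Big(\frac{\gamma a-b}{2\gamma},\ \gamma a+b\Big),\qquad2\gamma\langle a',b'\rangle=\gamma^2|a|^2-|b|^2.\tag{3.1}$$

We check that the associated map $\pi$ is injective on $\mathbb B_2$. Let $c'=c+\epsilon/4$. Join two points of $\mathbb B_2$ with $\Delta u\ne0$ by the curve
$$u(t)=u+t\Delta u,\qquad z(t)=z+t\Delta z+\tfrac12c't(t-1)|\Delta u|^2,\qquad 0\le t\le1,$$
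which stays in $\mathbb B_7$. Along it, put $\varphi=\langle q_j',\Delta u\rangle-\dot z$. For large $j$, every zero of $\varphi$ satisfies
$$\dot\varphi=\langle S(q_j')\Delta u,\Delta u\rangle-c'|\Delta u|^2<0.$$
So $\varphi(0)<0<\varphi(1)$ is impossible. Writing out these two values and passing to the limit gives
$$\langle\Delta p,\Delta u\rangle\le c'|\Delta u|^2+2|\zeta|.$$
Two points with the same image under $\pi$ satisfy $\zeta=0$ and $\Delta p=\gamma\Delta u$, and hence coincide.

By Lemma 2.5, $f_j=g_*q_j$ and $f'_j=g_*q_j'$ converge to $g_*p$ on $\pi(U)$ and $\pi(\mathbb B_2)$, respectively. By (3.1), their matrices $S$ are uniformly bounded and satisfy $\langle Se,e\rangle\ge0$.

*Step 2: interpolation.* Choose open sets $\pi(Y)\subset U_0\Subset U_1\Subset\pi(U)$. Fix $\psi\in C_c^\infty(\pi(U)\setminus\pi(Y);[0,1])$ equal to $1$ near $\overline U_1\setminus U_0$. For $\eta>0$, take $\chi$ and $G$ from Lemma 3.1 for $\overline U_0\subset U_1$, with $G(0)=0$.

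Let $f_j^t$ be the path of Lemma 2.4(iii) near $\overline U_1$. Put $k_j(P)=f_j^{\chi(P)}(P)$ on $U_1$ and $k_j=f_j'$ elsewhere. Then, at $t=\chi(P)$,
$$S(k_j)=S(f_j^t)+\partial_tf_j^t\,(X\chi)^T.$$
Thus $\|S(k_j)\|\le K$ on $U_1$ for large $j$, where $K$ does not depend on $\eta$. Where $\chi\in\{0,1\}$ we have $\nabla\chi=0$, and so $\langle S(k_j)e,e\rangle\ge0$.

*Step 3: correction.* Let $\omega=2K\psi G$ and $\Psi(u,z)=(u,z+\omega)$. Then $\|\omega\|_{C^1}\le C\eta$ and $D^2\omega\succeq2K\psi D^2G-C\eta I$, with $C$ independent of $\eta$. For small $\eta$, large $j$ and $|e|=1$, formula (2.4) gives
$$\langle S(\Psi_*k_j)e,e\rangle=(1+\omega_z)\langle S(k_j)e,e\rangle+D^2\omega[\hat e,\hat e]\ge-C\eta.$$
Indeed, on $\{0<\chi<1\}$ the two terms are at least $-2K$ and $2K-C\eta$. Elsewhere they are at least $0$ and $-C\eta$.

Letting $\eta=\eta_j\to0$ slowly, we obtain fields $\tilde f_j\to g_*p$ that equal $f_j$ on a fixed neighborhood of $\pi(Y)$ and satisfy $\langle Se,e\rangle\ge-o(1)|e|^2$. Apply Lemma 2.5 to $g^{-1}$. The resulting fields converge to $p$, equal $q_j$ on $Y$, and satisfy $\|S\|\le\gamma+o(1)$ by (3.1). This contradicts the choice of the counterexamples. □

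**Lemma 3.3** *For $L>0$ and $\epsilon\in(0,1/2]$, there is $\delta>0$ with the following property. Let $p$ be locally $L$-tame, let $Y$ be a compact subset of its domain, let $c\le3/2$, and let $r>0$ be sufficiently small. Suppose that for each $P\in Y$, the field $p^{P,r}$ is within $\delta$, on $\mathbb B_7$, of a smooth field with $\|S\|\le c$. Then there is a smooth $q$ near $Y$ with $|q-p|\le\epsilon r$ and $\|S(q)\|\le c+\epsilon$.*

*Proof* By (Cov), choose frames $F_i$ such that the sets $F_i(\mathbb B_{1/2})$ cover $Y$. Split them into $n=n(L,d)$ classes, within each of which the sets $F_i(\mathbb B_7)$ are disjoint. Put $s_k=1-k/(2n)$, and let $U_k$ be the union of the sets $F_i(\mathbb B_{s_k})$ over the first $k$ classes.

We construct $q_k$ on $U_k$ with $|q_k-p|\le\epsilon_kr$ and $\|S(q_k)\|\le c+\epsilon_k$. For $k=1$, use the given local fields. In a frame $F$ of class $k+1$, consider the part of $\mathbb B_1$ covered by the sets $F^{-1}F_i(\mathbb B_{s_{k+1}})$ of earlier classes. Since transitions are bounded, $q_k$ is defined on an $\ell$-neighborhood of its closure, with $\ell=\ell(L,d)$. Lemma 3.2 extends $q_k$ from this part to $\mathbb B_1$, with the given local field as $q'$. These extensions and $q_k$ together define $q_{k+1}$.

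Choose $\epsilon_n=\epsilon$, then $\epsilon_{n-1},\dots,\epsilon_1$ and finally $\delta$, each small enough for the following steps. □

**Remark 3.4** If $c\le3/2$ and $p$ is $c$-approximable near each point, then $p$ is $c$-approximable. Indeed, Lemma 2.4(i) gives local tameness, and the hypothesis of Lemma 3.3 holds for every $\delta$ once $r$ is small, with any constant slightly larger than $c$. We use this only for $c\le1$.

## 4 Convergence Analysis

The number $c(\Theta)$ is finite by Lemma 2.4(ii). It is nondecreasing in $\Theta$ and invariant under rotations. The change of variables $(u,z)\mapsto(Ru,\lambda z)$, with $R$ invertible and $\lambda>0$, carries $\mathcal R_\Theta$ to $\mathcal R_{\lambda R^{-T}\Theta R^{-1}}$. In particular $c(\lambda\Theta)=\lambda c(\Theta)$, and it follows that $c$ is continuous.

We shall prove $c(\Theta)=\|\Theta\|$ by induction on $d$. The idea is to take a worst matrix $\Theta$ and then improve its constant by arbitrarily small deformations.

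**Lemma 4.1** *Let $d\ge2$, and suppose that $c(I)\le1$ in dimension $d-1$. If $\|\Theta_j\|=1$ and the least eigenvalue $\theta_j$ of $\Theta_j$ tends to zero, then $\limsup c(\Theta_j)\le1$.*

*Proof* We may take $\Theta_j=\operatorname{diag}(\theta_j,1,\dots,1)$. Let $p$ be a limit of fields $p_j\in\mathcal R_{\Theta_j}$ on $\mathbb B_8$ with $p_j(0)=0$. By (2.1), the first component of $p$ vanishes. With bars denoting the other components,
$$|\Delta\bar p|^2\le|\Delta\bar u|^2+4|\zeta|.$$
For points differing only in $u_1$ the right side is zero. So $\bar p$ depends only on $(\bar u,z)$ and belongs to $\mathcal R_I$ in dimension $d-1$. Hence $p$ is $1$-approximable.

By compactness, given $\epsilon,\delta>0$ and large $j$, every such $p_j$ is within $\delta$, on $\mathbb B_7$, of a smooth field with $\|S\|\le1+\epsilon$. Lemma 3.3 now gives $c(\Theta_j)\le1+2\epsilon$ for large $j$. □

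The next lemma is a weak form of the differentiability theorem in [14]. We include a direct proof.

**Lemma 4.2** *Let $\|\Theta\|\le1$ and $\delta>0$. There is $\rho_0>0$ such that every $p\in\mathcal R_\Theta$ on $\mathbb B_1$ with $p(0)=0$ has a frame $F_{P,\rho}$ with*
$$\rho\ge\rho_0,\qquad F_{P,\rho}(\overline{\mathbb B}_8)\subset\mathbb B_1,\qquad|p^{P,\rho}-\Lambda u|<\delta\ \text{ on }\overline{\mathbb B}_8,$$
*for some matrix $\Lambda$ with $\|\Lambda\|\le\|\Theta\|$.*

*Proof* For fixed $P$ and $\rho$, the conditions are open in $p$. By compactness, it suffices to find one such frame for each $p$.

Write $p_e=\langle p,e\rangle$. For smooth $q$ we have $\langle S(q)e,e\rangle=\partial_eq_e+\partial_z(q_e^2/2)$. Lemma 2.4(ii) and weak-star compactness therefore give a bounded symmetric matrix function $\Sigma$ with
$$\partial_ep_e+\partial_z(p_e^2/2)=\langle\Sigma e,e\rangle\quad\text{for all }e.$$
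The sets $F_{P,r}(\mathbb B_1)$ have volume proportional to $r^{d+2}$, and bounded transitions give the engulfing property. So the Lebesgue differentiation theorem holds for them [11, Chapter I].

At a Lebesgue point of $\Sigma$, a subsequence of $p^{P,r}$ converges as $r\to0$ to a field $f\in\mathcal R_\Theta$ on $\mathbb R^{d+1}$. It satisfies $f(0)=0$ and the same equations with a constant matrix $\Sigma_0$.

By continuity, the equation for $f_e$ holds on each plane parallel to $(e,0)$ and $(0,1)$. By Lemma 2.2, its characteristics are parabolas with a common second derivative. Two of them with different slopes on one vertical line would meet with different slopes, which is impossible. Thus $f$ is independent of $z$, and $\langle\Delta f,\Delta u\rangle=\langle\Sigma_0\Delta u,\Delta u\rangle$.

The map $k=f-\Sigma_0u$ then satisfies $\langle k(u),u'\rangle=-\langle k(u'),u\rangle$, so it is linear. Hence $f=\Lambda u$. Taking $\zeta=0$ in (2.2) gives $\|\Lambda\|\le\|\Theta\|$. □

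For a positive integer $s$, let $\|\Theta\|_s=(\operatorname{tr}\Theta^s)^{1/s}$. The next two lemmas concern a hypothetical matrix $\Theta$ with
$$\|\Theta\|<c(\Theta)=1,\qquad c(\Theta')\le\|\Theta'\|_s/\|\Theta\|_s\quad\text{for all }\Theta'\succ0.\tag{4.1}$$
Put $N=\Theta^s/\operatorname{tr}\Theta^s$. For a vector field $W=(w,\omega)$, with $E$ as in (2.4), define pointwise
$$\mathcal G(W)=2\operatorname{tr}(NE)-\omega_z+\langle p,w_z\rangle,\qquad[W]=\|DW\|+\|D^2W\|.$$
The quantity $\mathcal G(W)$ is linear in $W$. Direct substitution shows that it is the same in every frame.

**Lemma 4.3** *Assume (4.1), and let $M>0$. There is $C$ with the following property. Let $p\in\mathcal R_\Theta$, and let $\Psi=\mathrm{id}+W$ be a diffeomorphism. If $|p(P)|\le M$ and $[W](P)\le1/C$, then $\Psi_*p$ is $c'$-approximable near $\Psi(P)$ for every*
$$c'>1-\mathcal G(W)(P)+C[W](P)^2.\tag{4.2}$$

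*Proof* We first show that adding a symmetric matrix to $S$ has only a quadratic cost.

*Claim.* If $\Theta'$ is near $\Theta$, $p'\in\mathcal R_{\Theta'}$ and $D$ is small and symmetric, then $(\tau_D)_*p'$ is $(c(\Theta')+C\|D\|^2)$-approximable.

Put $c=c(\Theta')$. Since $c-\|\Theta'\|$ is bounded away from zero, the equation
$$\Theta'T\Theta'-c^2T=D$$
has a symmetric solution with $\|T\|\le C\|D\|$. Let $g=\tau_{\Theta'T\Theta'}\sigma_T$. Its map $\pi$ is injective: equal images give $\zeta=0$ and $\Delta u=-T\Delta p'$, and then (2.2) applies.

The linear action of $g$ changes $Q_{\Theta'}$ only by $O(\|D\|^2)$, because the first-order term is
$$2\langle\Theta'a,Tb\rangle-2\langle b,T\Theta'a\rangle=0.$$
Hence $g_*p'\in\mathcal R_{(1+C\|D\|^2)\Theta'}$, and this field is $(c+C\|D\|^2)$-approximable.

Up to $O(\|D\|^2)$, the map $\tau_Dg^{-1}$ acts by $(a,b)\mapsto(a-Tb,\ b-c^2Ta)$. It therefore changes $c^2|a|^2-|b|^2$ only by $O(\|D\|^2)$. Applying Lemma 2.5 to $\tau_Dg^{-1}$ proves the claim.

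Now freeze $E,\kappa,D_0$ at $(P,p(P))$. They are $O([W])$. The map
$$\Psi_0(u,z)=\big((I+E)u,\ (1+\kappa)z+\tfrac12\langle D_0u,u\rangle\big)$$
transforms $S$ by (2.4) with these constant coefficients. We have $(\Psi_0)_*p=(\tau_D)_*p'$, where $\|D\|=O([W])$ and
$$p'\in\mathcal R_{\Theta'},\qquad\Theta'=(1+\kappa)(I+E)^{-T}\Theta(I+E)^{-1}.$$
By (4.1) and Taylor's formula,
$$c(\Theta')\le1+\kappa-2\operatorname{tr}(NE)+O([W]^2)=1-\mathcal G(W)+O([W]^2).$$
Take the approximants supplied by the claim, pull them back by $\Psi_0$ and push them forward by $\Psi$. Continuity of the coefficients in (2.4) gives the assertion on a small neighborhood of $\Psi(P)$. □

**Lemma 4.4** *Let $0<\alpha<\beta$ and $M>0$. There are a smooth vector field $W$ supported in $\overline{\mathbb B}_\beta$ and a continuous function $b\ge0$, positive on $\mathbb B_\beta$, such that $[W]^2\le Cb$ everywhere and*
$$\mathcal G(W)\ge b\quad\text{wherever }|P|\ge\alpha\text{ and }|p(P)|\le M.$$

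*Proof* We use a barrier of Hopf type. Let $g(t)=\exp(-\nu/(\beta^2-t))$ for $t<\beta^2$, and $g(t)=0$ otherwise. Put $b=g(|P|^2)$ and $W=b\cdot(-u,Kz)$. Since $\operatorname{tr}N=1$,
$$\mathcal G(W)=2|g'|\Big(2\langle Nu,u+zp\rangle+z\langle p,u\rangle+Kz^2\Big)-(2+K)g.$$
For large $K$ the bracket is at least a positive multiple of $|P|^2$, because $N\succ0$. As $|g'|\ge\nu g/\beta^4$, a large $\nu$ gives the required inequality. Finally, $[W]$ is at most $b$ times a fixed power of $(\beta^2-|P|^2)^{-1}$, up to a constant. Thus $[W]^2\le Cb$. □

**Theorem 4.5** *In every dimension $d$ and for every $\Theta\succ0$, we have $c(\Theta)=\|\Theta\|$.*

*Proof* The field $\Theta u$ belongs to $\mathcal R_\Theta$. The expression $\partial_eq_e+\partial_z(q_e^2/2)$ passes to uniform limits in distributions, so $c(\Theta)\ge\|\Theta\|$.

Suppose the reverse inequality fails, and take the least such $d$. For large $s$, the ratio $c(\Theta)/\|\Theta\|_s$ exceeds $1$ somewhere. It attains its maximum at a positive definite matrix, by Lemma 4.1 if $d\ge2$ and by homogeneity if $d=1$. After scaling, this matrix satisfies (4.1).

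We shall find $\eta>0$ such that every $p\in\mathcal R_\Theta$ is $(1-\eta)$-approximable. Fix such a $p$, a compact subset $Y$ of its domain and a small scale $r$. All constants below are independent of $p$, $Y$ and $r$.

*Step 1: the first barrier.* Take $W_1,b_1$ from Lemma 4.4 with radii $1/4$ and $4$, and with $M$ bounding all $3$-tame fields on $\mathbb B_8$ that vanish at $0$. Choose $t_1>0$ so small that, with $C$ from Lemma 4.3,
$$2Ct_1^2[W_1]^2\le t_1b_1/2.\tag{4.3}$$
We also require that any $W$ with $\|W\|_{C^2(\mathbb B_8)}\le2t_1\|W_1\|_{C^2}$ is small enough for Lemma 4.3, satisfies $|W|<1/20$, and transforms each field $\Lambda u$ with $\|\Lambda\|\le\|\Theta\|$ into one with $\|S\|\le(1+\|\Theta\|)/2$. Put
$$\eta_1=\min\Big\{\frac{1-\|\Theta\|}2,\ \frac{t_1}4\min_{|P|\le7/2}b_1\Big\}.$$
Choose $\delta$ much smaller than the tolerance of Lemma 3.2 for $\ell=1/10$ and $\epsilon=\eta_1/2$. Then take $\rho_0$ from Lemma 4.2.

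*Step 2: the second barrier.* Choose frames $F_i$ at scale $r$ by (Cov), with the sets $F_i(\mathbb B_1)$ disjoint. By Lemma 4.2, each of these sets contains a set $F_i'(\mathbb B_8)$, where $F_i'$ is a frame of scale at least $\rho_0r$ in which $p$ is $\delta$-close to a linear field $\Lambda_iu$. Call $F_i'(\mathbb B_8)$ a *flat region* and $F_i'(\mathbb B_{1/4})$ its *core*. Let $W_{1,i}$ be $W_1$ placed in the frame $F_i'$.

In the frame $F_i$, the core contains a concentric ball of some radius $\alpha(\rho_0)>0$. Let $W_{2,i}$ be the field of Lemma 4.4 with radii $\alpha$ and $C_1+3$, translated to that center. The slope bound again comes from tameness. Put
$$\Omega=\bigcup_iF_i(\mathbb B_{C_1+1}),\qquad W=t_1\sum_iW_{1,i}+t\sum_iW_{2,i}.$$
On $\Omega$ minus the cores, each $\mathcal G(W_{2,i})$ is nonnegative and their sum is at least a constant $c_2>0$. By (Cov), $\sum_iW_{2,i}$ has bounded $C^2$ norm on the relevant balls in all the frames $F_i,F_i'$.

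For small $t$, the map $\Psi=\mathrm{id}+W$ is a local diffeomorphism equal to the identity outside a compact set. It is therefore a diffeomorphism. Also $\Psi(\Omega)\supset Y$.

At a point of a flat region outside its core, apply Lemma 4.3 in the frame $F_i'$. By (4.3), the right side of (4.2) is at most
$$1-t_1b_1/2-c_2t+C't^2.$$
At a point of $\Omega$ outside the flat regions, use a frame $F_i$. The same bound holds without the term in $b_1$.

Fix $t$ small enough for these estimates and for $C't\le c_2/2$. Then $\tilde p=\Psi_*p$ has two properties.

(a) It is locally $(1-c_2t/4)$-approximable on the image of $\Omega$ minus the cores.

(b) In each frame $F_i'$, it is $(1-\eta_1)$-approximable on $\{1/3<|P|<3\}$, by Remark 3.4.

*Step 3: replacing the cores.* Work in a frame $F_i'$. The image of the core lies in $\mathbb B_{1/2}$. On $\mathbb B_7$, the field $\tilde p$ is within $C\delta$ of the smooth field $q'=\Psi_*(\Lambda_iu)$, and $\|S(q')\|\le1-\eta_1$. This $C$ does not depend on $\delta$.

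Let $q_j$ be approximants from (b). For large $j$, Lemma 3.2 extends $q_j$ from $\{1/2\le|P|\le1\}$ to $\mathbb B_1$. Keeping $q_j$ outside $\mathbb B_{1/2}$, we obtain uniformly bounded smooth fields on $\mathbb B_2$ with $\|S\|\le1-\eta_1/2+o(1)$. By Lemma 2.4(i), a subsequence converges locally uniformly. Its limit is $(1-\eta_1/2)$-approximable and equals $\tilde p$ for $|P|>1/2$.

Make this replacement in every flat region, and call the resulting field $\hat p$. By (a) and Remark 3.4, it is $(1-\eta)$-approximable on $\Psi(\Omega)$, where
$$\eta=\min\{\eta_1/2,\ c_2t/4\}.$$
All modifications are bounded in frames of scale at most $r$, so $|\hat p-p|\le Cr$ on $Y$. Letting $r\to0$ and exhausting the domain gives $c(\Theta)\le1-\eta$. This contradicts (4.1). □

We can now return to pseudomonotone operators.

**Theorem 4.6** (i) *Let $\mathcal C\subset\mathbb R^d$ be compact and convex, and let $A:\mathcal C\to\mathbb R^d$ be continuous and pseudomonotone. For every $\epsilon>0$ there is a polynomial map $\tilde A$, strongly pseudomonotone on $\mathcal C$, with $|\tilde A-A|<\epsilon$ on $\mathcal C$.*

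(ii) *Every continuous pseudomonotone operator on $\mathbb R^d$ is a locally uniform limit of smooth, globally Lipschitz operators that are pseudomonotone on $\mathbb R^d$.*

*Proof* (i) Components normal to the affine hull of $\mathcal C$ do not affect Definition 1.1 and can be approximated by Weierstrass' theorem. So we may assume $0\in\operatorname{int}\mathcal C$. Replacing $A$ by $A(\lambda\,\cdot)$, with $\lambda<1$ near $1$, we may assume that $A$ is continuous and pseudomonotone on an open convex set containing the closed $2s_0$-neighborhood $\mathcal C'$ of $\mathcal C$, for some $s_0>0$.

A point $x$ of this open set is a zero of $A$ exactly when $\langle Ay,y-x\rangle\ge0$ for all $y$. Hence $Z=\{x\in\mathcal C':Ax=0\}$ is compact and convex, possibly empty.

*Step 1: a slope field.* Let $\operatorname{dist}(u,\mathcal C)<s_0$ and $z=s^2/2$, with $0<s<s_0$. Define $J=J(u,z)$ in one of two ways.

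- If $\operatorname{dist}(u,Z)>s$, let $J$ solve the VIP on the closed ball of radius $s$ about $u$. Then $u-J=sAJ/|AJ|$.
- Otherwise, let $J$ be the projection of $u$ onto $Z$.

Put $p=u-J$ and $k=z-|p|^2/2\ge0$, so that $k=0$ in the first case. Expansion gives
$$h(P,P')=\tfrac12|\Delta p|^2+(k'-k)-\langle p(P),J'-J\rangle.$$

Any two points can be ordered so that $k'\ge k$ and $\langle p(P),J'-J\rangle\le0$. If both are of the first type, this follows from pseudomonotonicity. If exactly one is, call it $P$ and use pseudomonotonicity with $AJ'=0$. If both are of the second type, the projection inequality holds in either order. Consequently,
$$\tfrac12\langle\Delta p,\Delta u\rangle+|\zeta|=\max\{h(P,P'),h(P',P)\}\ge\tfrac12|\Delta p|^2.$$
Thus $p$ is continuous and $(\tau_{-I/2})_*p\in\mathcal R_{I/2}$.

*Step 2: smoothing.* Approximate the latter field by Theorem 4.5, and apply $\tau_{(1/2+\eta)I}$ with small $\eta>0$. We obtain smooth fields $q$, arbitrarily close to $p$ on compact sets, with $\langle S(q)e,e\rangle>0$ for $e\ne0$.

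Fix $s$, choose a smooth $g>0$ close to $|A|$, and put
$$\tilde Au=g(u)\,q(u,s^2/2)/s.$$
If $\langle q,e\rangle=0$, then $S(q)e=(D_uq)e$. Hence, for $u\in\mathcal C$ and $|e|=1$,
$$\langle\tilde Au,e\rangle=0\ \Longrightarrow\ \langle D\tilde A(u)e,e\rangle>0.\tag{4.4}$$

Let $m$ be the modulus of continuity of $A$ on $\mathcal C'$. In both cases of Step 1,
$$\big|\,|Au|\,p/s-Au\,\big|\le2m(s).$$
So $\tilde A$ can be made arbitrarily close to $A$. By compactness, (4.4) is stable under small $C^1$ perturbations, and we may take $\tilde A$ polynomial.

*Step 3: strong pseudomonotonicity.* Compactness also gives $\gamma,\mu>0$ such that $|\langle\tilde Au,e\rangle|\le\gamma$ implies $\langle D\tilde A(u)e,e\rangle\ge\mu$. Along a segment in $\mathcal C$, put $\varphi(t)=\langle\tilde A(y+te),e\rangle$. If $\varphi(0)\ge0$, then $\varphi(t)\ge\min\{\mu t,\gamma\}$. Since $\mathcal C$ is bounded, this proves (i).

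(ii) Let $R>0$, and take $\tilde A$ satisfying (4.4) and close to $A$ on $\{|x|\le R+1\}$. On this ball, for some $K,\mu>0$ and all unit vectors $e$,
$$\langle D\tilde A(x)e,e\rangle+K\langle\tilde Ax,e\rangle^2\ge\mu.$$
Cut off $\tilde A$ outside the ball so that it has compact support, and let $L=\sup\|D\tilde A\|$. Fix $\varphi_0>0$ with $K\varphi_0^2(R+1)^2<\mu$.

Choose a smooth nondecreasing $\varphi$ equal to $0$ on $[0,R]$ and to $L+1$ on $[R+1,\infty)$, with $\varphi'\ge KL^2(R+1)$ wherever $\varphi_0\le\varphi\le L$. The map
$$\hat Ax=\tilde Ax+\varphi(|x|)x$$
is smooth and globally Lipschitz, and equals $\tilde A$ for $|x|\le R$.

Where $\varphi>L$, the symmetric part of its derivative is positive definite. At the other points with $|x|>R$, the relation $\langle\hat Ax,e\rangle=0$ gives
$$\langle D\hat A(x)e,e\rangle\ge\mu+\big(\varphi'/|x|-K\varphi^2\big)\langle x,e\rangle^2>0.$$
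So (4.4) holds everywhere, and $\hat A$ is pseudomonotone by Step 3. Let $R\to\infty$ while the approximation error tends to zero. □

## 5 Lower Bounds and Examples

For a single VIP and prescribed numbers $\alpha_n,\theta_n$, $\sigma_n\ge0$ and $a\in(0,1)$, the iteration of [9] reduces to
$$\begin{aligned}w_n&=(1-\alpha_n)(x_n+\theta_n(x_n-x_{n-1})),& u_n&=P_{\mathcal C}(w_n-\lambda_nAw_n),\\ x_{n+1}&=u_n-\lambda_n(Au_n-Aw_n),&\lambda_{n+1}&=\min\Big\{\frac{a|u_n-w_n|}{|Au_n-Aw_n|},\ \lambda_n+\sigma_n\Big\}.\end{aligned}\tag{5.1}$$
Here $P_{\mathcal C}$ is the projection onto $\mathcal C$, and the quotient is $+\infty$ if its denominator vanishes.

**Corollary 5.1** *Let $A$ be uniformly continuous and pseudomonotone on $\mathbb R^d$, and let it satisfy (1.2) with constants $M,\epsilon$. Consider $N$ steps of (5.1) in which $u_n\ne w_n$. There are smooth Lipschitz pseudomonotone operators $A_j$, satisfying (1.2) on each ball with constants $M,\epsilon+o(1)$, whose runs from the same initial data converge to the given run. The convergence includes the step sizes and the residuals $|x_n-P_{\mathcal C}(x_n-A_jx_n)|$ for $n\le N+1$.*

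*Proof* Take $A_j$ from Theorem 4.6(ii) and use induction on $n$. The step size rule is continuous at each step because its numerator is nonzero. □

Thus a lower bound for the residual obtained from such a run also bounds the worst case over smooth Lipschitz pseudomonotone operators, when their Lipschitz constants are unrestricted.

The next example shows that the hypothesis of Theorem 4.6 cannot be weakened to quasimonotonicity. It uses the known distinction between quasimonotone and properly quasimonotone operators; see [5].

**Example 5.2** Let $R$ be the rotation of $\mathbb R^2$ through $2\pi/3$, and put $x_i=R^i(1,0)$ and $a_i=R^i(-1,-2)$, with $i$ taken modulo $3$. Then
$$\langle a_i,x_{i+1}-x_i\rangle=\tfrac32-\sqrt3<0,\qquad\langle a_i,x_i\rangle=-1,\qquad\sum_ia_i=0.$$
Let $Ax=\sum_i\beta(x-x_i)a_i$, where $\beta\ge0$ is a smooth bump with small support and $\beta(0)=1$.

Quasimonotonicity fails only if $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ are both positive. This cannot happen within one bump, where the direction is constant. The first inequality above excludes it for two different bumps. So $A$ is quasimonotone.

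Let $\tilde A$ be continuous and pseudomonotone on the closed unit disc, and let $x^*$ solve its VIP. Then $\langle\tilde Ax_i,x_i-x^*\rangle\ge0$ for each $i$. Summing gives $0\le-3+6\max|\tilde A-A|$. Hence $A$ is at distance at least $1/2$ from every continuous pseudomonotone operator on the disc.

**Example 5.3** Convolution can fail already at Hölder exponent $1/2$. On $\mathbb R^2$, let
$$A=(p,-1),\qquad p(u,z)=u+\sqrt{(u^2-2z)_+}.$$
The line $\ell_P$ through $P$ with slope $p(P)$ is tangent, at abscissa $p(P)\ge u$, to the parabola $z=u^2/2$ raised by $(z-u^2/2)_+$.

For any two points, either their lines coincide or one point is strictly above the other's line. If both are below the original parabola, this is the point with smaller $p$. Otherwise it is the one with larger $z-u^2/2$, either point serving in a tie. Hence $A$ is pseudomonotone.

Let $\bar p$ be the convolution of $p$ at scale $r$ with a smooth probability density supported in the unit disc. At $(0,-2r)$, direct differentiation gives
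$$\lim_{r\to0}(\bar p_u+\bar p\,\bar p_z)=1-\mathbb E[\xi^{1/2}]\,\mathbb E[\xi^{-1/2}]<0.$$
Here $\xi$ is $2$ plus the second coordinate under that density, and the inequality is the strict Cauchy–Schwarz inequality. A smooth pseudomonotone operator $(\bar p,-1)$ must satisfy $\bar p_u+\bar p\,\bar p_z\ge0$. The convolutions therefore violate pseudomonotonicity by a differential defect that does not vanish with $r$.

## 6 Conclusion

In finite dimension, the uniformly continuous pseudomonotone operators considered in [9] lie in the locally uniform closure of the smooth Lipschitz pseudomonotone operators. On compact convex sets, the approximants can be polynomial and strongly pseudomonotone. The statement fails for quasimonotone operators, and the constant in the underlying smoothing theorem is optimal. Our proof uses compactness and induction on the dimension. It gives no bound on the degrees or Lipschitz constants of the approximants, and we make no claim for infinite-dimensional Hilbert spaces.

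## References

1. Citti, G., Manfredini, M., Pinamonti, A., Serra Cassano, F.: Smooth approximation for intrinsic Lipschitz functions in the Heisenberg group. Calc. Var. Partial Differential Equations **49**, 1279–1308 (2014)
2. Constantin, P., E, W., Titi, E.S.: Onsager's conjecture on the energy conservation for solutions of Euler's equation. Comm. Math. Phys. **165**, 207–209 (1994)
3. Crouzeix, J.-P., Ferland, J.A.: Criteria for differentiable generalized monotone maps. Math. Program. **75**, 399–406 (1996)
4. Dafermos, C.M.: Continuous solutions for balance laws. Ric. Mat. **55**, 79–91 (2006)
5. Daniilidis, A., Hadjisavvas, N.: Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. J. Optim. Theory Appl. **102**, 525–536 (1999)
6. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
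7. Kannai, Y.: Approximation of convex preferences. J. Math. Econom. **1**, 101–106 (1974)
8. Mas-Colell, A.: Continuous and smooth consumers: approximation theorems. J. Econom. Theory **8**, 305–336 (1974)
9. Mewomo, O.T., Ogwo, G.N., Alakoya, T.O.: An inertial iterative algorithm for approximating common solutions to split equalities of some nonlinear optimization problems. Acta Math. Vietnam. **48**, 621–650 (2023)
10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
11. Stein, E.M.: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
12. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
13. Vanderbei, R.: Uniform continuity is almost Lipschitz continuity. Statistics and Operations Research Series, Princeton University (1991)
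14. Vittone, D.: Lipschitz graphs and currents in Heisenberg groups. Forum Math. Sigma **10**, e6 (2022)
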